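\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The theorem of alternatives for superiorized Dynamic String-Averaging under weak convergence, with necessary and sufficient conditions for the guarantee question}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the General Dynamic String-Averaging (GDSA) method, whose input operators need not share a fixed point, with its superiorized version. Barshad and Censor proved that if both algorithms converge strongly, then either the superiorized limit is at least as good as the unperturbed one, or the distance between the two iterates eventually decreases. In general, however, the convergence is only weak. We determine exactly for which convex and continuous objective functions this theorem survives when strong convergence is dropped for one sequence, for the other, or for both. In particular, it can be dropped for both if and only if the objective function is weakly sequentially continuous. We also strengthen both alternatives, even in finite dimension: either the superiorized limit minimizes the objective function over the segment joining the two limits, or the squared distance decreases in proportion to the step-sizes, with a sharp constant. Finally, we characterize the methods for which superiorization never fails on linear objective functions, and, in dimension at least three, the objective functions on which these methods never fail when descent steps are used.
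\end{abstract}

\section{Introduction}

The Superiorization Methodology (SM) inserts, between the iterations of a feasibility-seeking algorithm, summable steps which are meant to reduce an objective function $\phi$. If the algorithm tolerates such perturbations, then the unperturbed sequence $\{x^k\}$ and the superiorized sequence $\{y^k\}$ converge to feasible points $x$ and $y$. The guarantee question, formulated by Censor and Levy \cite[Problem 2]{CL}, asks when $\phi(y)\le\phi(x)$, given that $x^0=y^0$.

This inequality can fail, as the example in \cite{ACGT} and the negative condition in \cite{neg} show. On the positive side, Censor and Zaslavski \cite[Theorem 4.1]{CZ} proved for projection methods that either $y$ is a constrained minimizer, or $\{y^k\}$ is eventually strictly Fej\'er monotone with respect to a set of such minimizers. Extensions to other operators appear in \cite[Theorem 5.4]{GDSA} and \cite[Theorem 4.3]{GMSA}. An explanation of the success of the SM by concentration of measure is proposed in \cite{CL}.

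The result closest to ours is the theorem of alternatives of Barshad and Censor \cite[Theorem 3.2]{alt} for the General Dynamic String-Averaging (GDSA) method of \cite{GDSA}. It says that if both sequences converge strongly and $\phi(y)>\phi(x)$, then $\|y^k-x^k\|$ is eventually strictly decreasing. Strong convergence is a real restriction, since without regularity assumptions even two alternating projections may converge only weakly \cite{Hundal}.

In this paper we determine what that restriction is needed for. Among convex and continuous objective functions, the theorem of alternatives is valid
\begin{itemize}
\item for all $\phi$, if only $\{x^k\}$ is assumed to converge strongly;
\item exactly for those $\phi$ which have compact subgradients (Definition \ref{def:phi}) at each non-minimizer, if only $\{y^k\}$ is assumed to converge strongly;
\item exactly for the weakly sequentially continuous $\phi$, if neither sequence is assumed to converge strongly.
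\end{itemize}
In the last two cases, and also under the assumptions of \cite{alt}, we strengthen both alternatives. The first becomes optimality of $y$ on the whole segment $[x,y]$, and the second acquires a sharp rate. This gives a weaker sufficient condition for the guarantee than those of \cite{alt}. When $\phi$ has a nonzero Fr\'echet derivative at $y$, our condition is equivalent to the first alternative.

We then ask when failure is impossible. The guarantee holds for all linear objective functions, starting points, starting indices and step-sizes if and only if the algorithmic operators do not change the nearest feasible point. In dimension at least three, and with descent steps, it holds for all such methods if and only if $\phi$ is a nondecreasing function of a linear functional or of the distance to a point.

Like the conditions of \cite{alt}, our sufficient condition is asymptotic and cannot be confirmed after finitely many iterations. The last two characterizations, in contrast, concern only the data of the problem. All our negative statements are worst-case statements.

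Section \ref{sec:pre} collects the algorithms and the known results which we use. Section \ref{sec:alt} contains the strengthened theorem of alternatives and the proof that its assumptions are exact. Section \ref{sec:guar} treats the guarantee question.

\section{Preliminaries}\label{sec:pre}

Let $\N:=\{0,1,\dots\}$ and let $\HH$ be a real Hilbert space. We use the following notation:
\begin{itemize}
\item $\to$ and $\wto$ denote strong and weak convergence.
\item $B[u,r]$ is a closed ball, $[u,z]$ is a segment, and $d(u,A)$ is the distance from $u$ to a set $A$.
\item $Id$ is the identity, $\mathrm{Fix}\,T$ is the fixed point set of $T$, and $P_A$ is the metric projection onto a nonempty, closed and convex set $A$.
\item $\phi:\HH\to\R$ is always convex and continuous, and $\partial\phi$ is its subdifferential. A \emph{non-minimizer} is a point $u$ with $\phi(u)>\inf_\HH\phi$.
\end{itemize}
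Standard facts of convex analysis are taken from \cite{BC}. In particular, $\phi$ is locally Lipschitz and weakly lower semicontinuous, and $\partial\phi$ is monotone with nonempty values.

\begin{defn}\label{def:phi}
The function $\phi$ is \emph{weakly sequentially continuous} if $u^j\wto u$ implies $\phi(u^j)\to\phi(u)$. It \emph{has compact subgradients at} $u$ if, whenever $u^j\to u$ and $s^j\in\partial\phi(u^j)$, the sequence $\{s^j\}$ has a strongly convergent subsequence.
\end{defn}

\begin{thm}[{\cite[Chapter 2]{Phelps}}]\label{thm:diff}
The function $\phi$ is Fr\'echet differentiable on a dense subset of $\HH$. If it is Fr\'echet differentiable at $u$, $u^j\to u$ and $s^j\in\partial\phi(u^j)$, then $s^j\to\nabla\phi(u)$.
\end{thm}

\begin{example}
A convex and continuous function composed with a compact linear operator is weakly sequentially continuous. If $\dim\HH=\infty$, then $\|\cdot\|^2$ is not weakly sequentially continuous, but it has compact subgradients everywhere. For a unit vector $e$ in such a space, $\|\cdot\|+2\ip{e}{\cdot}$ does not have compact subgradients at the non-minimizer $0$.
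\end{example}

An operator $T$ is \emph{nonexpansive} if $\|Tu-Tz\|\le\|u-z\|$, and \emph{firmly nonexpansive} if $\|Tu-Tz\|^2\le\ip{Tu-Tz}{u-z}$, for all $u,z$ in its domain. It is \emph{$\alpha$-relaxed firmly nonexpansive} if $T=Id+\alpha(T'-Id)$ with $T'$ firmly nonexpansive. Metric projections are firmly nonexpansive, and $\alpha=2$ gives exactly the nonexpansive operators.

\begin{thm}[Kirszbraun--Valentine \cite{Val}]\label{thm:KV}
A nonexpansive mapping from a subset of $\HH$ into $\HH$ has a nonexpansive extension to $\HH$.
\end{thm}

\begin{thm}[Hundal \cite{Hundal}; see also \cite{BMR}]\label{thm:Hundal}
There are closed convex cones $K_1,K_2\subset\ell^2$ and $u^0\in\ell^2$ such that $u^k:=(P_{K_2}P_{K_1})^ku^0$ converges to $0$ weakly but not strongly.
\end{thm}

The norms $\|u^k\|$ are nonincreasing and have a positive limit. Projections onto cones are positively homogeneous, so we can prescribe this limit by rescaling $u^0$.

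We now recall the setting of \cite{GDSA,alt}. Let $U_i:\HH\to\HH$, $i=1,\dots,m$, be $\alpha_i$-relaxed firmly nonexpansive \emph{input operators}, where $\alpha_i\in(0,2]$. The case in which they have no common fixed point is called \emph{inconsistent}. Let $\{q_k\}$ be a bounded sequence of positive integers with maximum $\mathcal M$. For each $k\in\N$, let $\Omega_k$ be a nonempty set of strings $t:\{1,\dots,q_k\}\to\{1,\dots,m\}$, with positive weights $\omega_k(t)$ of sum one. Put
\[
\rho:=\min\Big\{\mathcal M^{-1}\min_i\frac{2-\alpha_i}{\alpha_i},\,1\Big\},\qquad
T_{(\Omega_k,\omega_k)}:=\sum_{t\in\Omega_k}\omega_k(t)U_{t(q_k)}\cdots U_{t(1)}.
\]
Given $\varepsilon>0$ and $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$, set
\[
T_k:=Id+\lambda_k\big(T_{(\Omega_k,\omega_k)}-Id\big),\qquad C:=\bigcap_{k\in\N}\mathrm{Fix}\,T_k .
\]
We call $\{T_k\}$ a \emph{GDSA method}. It is \emph{admissible} if $C\ne\emptyset$ and each operator occurring in $\{T_{(\Omega_k,\omega_k)}\}$ recurs infinitely often with bounded gaps. The latter requirement is the $\limsup$-admissibility of \cite{GDSA}, and under it $C$ is the feasible set used there.

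\begin{alg}[{\cite[Algorithm 4.5]{GDSA}}]\label{alg:basic}
Given $x^0\in\HH$, set $x^{k+1}:=T_kx^k$.
\end{alg}

\begin{alg}[{\cite[Algorithm 5.1]{GDSA}}]\label{alg:sup}
Let $y^0\in\HH$, let $N_k$ be positive integers, and let $\beta_{k,n}>0$. Put $\beta_k:=\sum_{n=1}^{N_k}\beta_{k,n}$ and assume that the total perturbation $\sigma:=\sum_k\beta_k$ is finite. Set $y^{k,0}:=y^k$ and
\[
y^{k,n}:=y^{k,n-1}+\beta_{k,n}v^{k,n}\quad(1\le n\le N_k),\qquad w^k:=y^{k,N_k},\qquad y^{k+1}:=T_kw^k .
\]
Here $v^{k,n}:=0$ if $y^{k,n-1}$ minimizes $\phi$, and otherwise $v^{k,n}:=-s/\|s\|$ for some $s\in\partial\phi(y^{k,n-1})$.
\end{alg}

A \emph{run} is a pair of sequences generated by these algorithms with the same method and with $x^0=y^0$. In all the runs which we construct, $N_k=1$, and we write $v^k$ for $v^{k,1}$.

\begin{thm}[{\cite[Lemma 4.7, Theorem 4.8]{GDSA}, \cite[Corollary 2.24]{alt}}]\label{thm:conv}
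Each $T_k$ is nonexpansive. If the method is admissible, then the sequences generated by Algorithms \ref{alg:basic} and \ref{alg:sup} converge weakly to points $x\in C$ and $y\in C$, respectively.
\end{thm}

\section{The theorem of alternatives under weak convergence}\label{sec:alt}

For $x,y\in\HH$, define
\[
E(y):=\{u\in\HH\mid\phi(u)\ge\phi(y)\},\qquad
\kappa(x,y):=\sup_{0<t\le1}t^{-1}d\big(y+t(x-y),E(y)\big).
\]
The set $E(y)$ is closed and contains $y$. Hence $d(x,E(y))\le\kappa(x,y)\le\|x-y\|$, and $\kappa(x,y)=0$ if and only if $y$ minimizes $\phi$ over $[x,y]$. For sequences $x^k\wto x$ and $y^k\wto y$, we consider four hypotheses:
\begin{itemize}
\item[(H1)] $\phi$ is weakly sequentially continuous.
\item[(H2)] $y^k\to y$, and $\phi$ has compact subgradients at $y$.
\item[(H3)] $x^k\to x$ and $y^k\to y$.
\item[(H4)] $x^k\to x$.
\end{itemize}

We start with an auxiliary result. The last part of its proof refines the argument of \cite[Lemma 3.1]{alt}, in which a point is shifted along a normalized subgradient.

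\begin{lem}\label{lem:aux}
Let $x^k\wto x$ and $y^k\wto y$ be arbitrary sequences, where $y$ is a non-minimizer, and let $s^k\in\partial\phi(y^k)$. Then $y^k$ is a non-minimizer for all large $k$, and the numbers $g_k:=\|s^k\|^{-1}\ip{s^k}{y^k-x^k}$ have the following properties.
\begin{enumerate}
\item If one of (H1)--(H3) holds and $\kappa(x,y)>0$, then $\liminf g_k\ge\kappa(x,y)$.
\item If (H4) holds and $\phi(x)<\phi(y)$, then $\liminf g_k\ge d(x,E(y))$.
\item If one of (H1)--(H3) holds and $\phi$ is Fr\'echet differentiable at $y$, then $g_k\to\|\nabla\phi(y)\|^{-1}\ip{\nabla\phi(y)}{y-x}$.
\end{enumerate}
\end{lem}

\begin{proof}
The first claim follows from $\liminf\phi(y^k)\ge\phi(y)$. For large $k$, put $n^k:=s^k/\|s^k\|$.

Assume (H1) or (H2). We claim that every subsequence of $\{s^k\}$ has a further subsequence converging strongly to some $s\in\partial\phi(y)$. Under (H2), this follows from the definition by passing to the limit in the subgradient inequality. Under (H1), $\phi$ is bounded on bounded sets, by weak sequential compactness. Hence $\|s^k\|\le\phi(y^k+n^k)-\phi(y^k)$ is bounded, and we may assume that $s^k\wto s$. Passing to the limit in $\ip{s^k}{u}\le\phi(y^k+u)-\phi(y^k)$, $u\in\HH$, gives $s\in\partial\phi(y)$. Moreover,
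\[
\|s^k-s\|^2\le\phi(y^k+s^k-s)-\phi(y^k)-\ip{s}{s^k-s}\to0,
\]
which proves the claim.

Along such a subsequence, $s\ne0$ and $g_k\to g:=\|s\|^{-1}\ip{s}{y-x}$. The half-space $\{u\mid\ip{s}{u-y}\ge0\}$ lies in $E(y)$, so $\kappa(x,y)\le\max\{g,0\}$. This proves (i) and (iii) under (H1) and (H2). By Theorem \ref{thm:diff}, (H3) and Fr\'echet differentiability at $y$ imply (H2), so (iii) is proved in all cases.

It remains to prove (i) under (H3), and (ii). Take $t\in(0,1]$ such that $z:=y+t(x-y)$ satisfies $r:=d(z,E(y))>0$; for (ii), take $t=1$. In both cases $z^k:=y^k+t(x^k-y^k)\to z$. Fix $\theta\in(0,1)$. Since $\phi\le\phi(y)$ on $B[z,r]$, convexity gives
\[
\phi\le\mu:=(1-\theta)\phi(z)+\theta\phi(y)<\phi(y)\quad\text{on }B[z,\theta r].
\]
For large $k$, we have $z^k+\theta^2rn^k\in B[z,\theta r]$ and $\phi(y^k)>\mu$. The subgradient inequality yields $\ip{n^k}{z^k+\theta^2rn^k-y^k}<0$, that is, $tg_k>\theta^2r$. Let $\theta\to1$ and, for (i), take the supremum over $t$.
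\end{proof}

We measure the effect of the $k$-th perturbation by
\[
\Delta_k:=\beta_k^{-1}\big(\|y^k-x^k\|^2-\|w^k-x^k\|^2\big).
\]
Since $T_k$ is nonexpansive,
\begin{equation}\label{eq:ne}
\|y^{k+1}-x^{k+1}\|^2\le\|y^k-x^k\|^2-\Delta_k\beta_k .
\end{equation}
Here is our theorem of alternatives. Its case (H3) implies \cite[Theorem 3.2]{alt}. The weak convergence which it assumes is automatic for admissible methods.

\begin{thm}\label{thm:main}
Let $\{x^k\}$ and $\{y^k\}$ be generated by Algorithms \ref{alg:basic} and \ref{alg:sup} with the same GDSA method, from arbitrary starting points. Suppose that $x^k\wto x$ and $y^k\wto y$, and that one of (H1)--(H3) holds. Then exactly one of the following is true:
\begin{enumerate}
\item $\phi(y)\le\phi(z)$ for all $z\in[x,y]$.
\item $\liminf\Delta_k\ge2\kappa(x,y)>0$. Consequently, for each $c\in(0,2\kappa(x,y))$ and all large $k$,
\[
\|y^{k+1}-x^{k+1}\|^2\le\|y^k-x^k\|^2-c\beta_k .
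\]
\end{enumerate}
If, in addition, $\phi$ is Fr\'echet differentiable at $y$ and $\nabla\phi(y)\ne0$, then
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\Delta_k=2\|\nabla\phi(y)\|^{-1}\ip{\nabla\phi(y)}{y-x}.
\end{equation}
Under (H4) alone, the dichotomy holds with (i) replaced by $\phi(y)\le\phi(x)$ and $\kappa(x,y)$ replaced by $d(x,E(y))$.
\end{thm}

\begin{proof}
Put $g_{k,n}:=\ip{v^{k,n}}{x^k-y^{k,n-1}}$. Expanding the squares in the inner steps, we get
\[
\beta_k\Delta_k=\sum_{n=1}^{N_k}\beta_{k,n}\big(2g_{k,n}-\beta_{k,n}\|v^{k,n}\|^2\big),
\]
and therefore
\begin{equation}\label{eq:sandwich}
2\min_ng_{k,n}-\beta_k\le\Delta_k\le2\max_ng_{k,n}.
\end{equation}
For any choice of $n_k\in\{1,\dots,N_k\}$, we have $\|y^{k,n_k-1}-y^k\|\le\beta_k\to0$. Thus $\{y^{k,n_k-1}\}$ converges to $y$ in the same sense as $\{y^k\}$. If $y$ is a non-minimizer, Lemma \ref{lem:aux} applies to this sequence, with $g_k=g_{k,n_k}$ for large $k$.

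Alternative (i) holds exactly when $\kappa(x,y)=0$. Otherwise $y$ is a non-minimizer. Let $n_k$ attain the minimum in \eqref{eq:sandwich}. Then Lemma \ref{lem:aux}(i) and \eqref{eq:ne} give (ii). Under (H4), argue in the same way with Lemma \ref{lem:aux}(ii). Finally, Lemma \ref{lem:aux}(iii), applied to both sides of \eqref{eq:sandwich}, gives \eqref{eq:limit}.
\end{proof}

The sufficient conditions of \cite[Corollaries 3.3 and 3.4]{alt} imply that the distance $\|y^k-x^k\|$ fails to decrease at infinitely many steps. By \eqref{eq:ne}, they imply the condition of the next corollary.

\begin{cor}
Assume the setting of Theorem \ref{thm:main} with one of (H1)--(H3). If $\liminf\Delta_k\le0$, then $y$ minimizes $\phi$ over $[x,y]$. In that case $\phi(y)\le\phi(x)$, and $\phi(y)\le\phi(x)-\frac\mu2\|x-y\|^2$ if $\phi$ is $\mu$-strongly convex.

If $\phi$ has a nonzero Fr\'echet derivative at $y$, then $\liminf\Delta_k\le0$ is also necessary for $y$ to minimize $\phi$ over $[x,y]$.
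\end{cor}

\begin{proof}
The condition excludes alternative (ii). In the strongly convex case, alternative (i) gives
\[
0\le t(\phi(x)-\phi(y))-\tfrac\mu2t(1-t)\|x-y\|^2\qquad(0<t\le1);
\]
divide by $t$ and let $t\to0$. Conversely, alternative (i) implies $\ip{\nabla\phi(y)}{y-x}\le0$, and \eqref{eq:limit} applies.
\end{proof}

\begin{example}[The constant is sharp]
The proof in \cite{alt} yields a decrease as in (ii) with $c<d(x,E(y))$. Our bound $2\kappa(x,y)$ cannot be increased. Let $\HH=\R$, $\phi(u)=u$, $m=1$, $q_k=1$, $U_1=P_{(-\infty,0]}$, $\lambda_k=3/2$ and $x^0=y^0=2$. Take $\beta_0=1$ and $\beta_k=2^{-k-2}$ for $k\ge1$. Then $y^1=-1/2$, and for $k\ge1$ we have $x^k=-1$ and $y^{k+1}=y^k-\beta_k$. Hence $y=-3/4$ and $\kappa(x,y)=1/4$. For $k\ge1$, equality holds in \eqref{eq:ne}, and $\Delta_k\to1/2$.
\end{example}

The next example shows that some hypothesis is needed, even for two projections.

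\begin{example}[Alternating projections]
In Theorem \ref{thm:Hundal}, rescale and discard initial terms so that $\nu_k:=\|u^k\|$ satisfies $\nu_k\to1$ and $\nu_0\le9/8$. On $\HH:=\ell^2\times\R$, take
\[
T_k:=P_{K_2\times\R}P_{K_1\times\R},\qquad\phi(u,t):=\max\{\|u\|-t,\,t\},\qquad x^0=y^0:=(u^0,0).
\]
Let $b_k:=\nu_k-\nu_{k+1}+2^{-k-4}$ and $\beta_k:=\sqrt2\,b_k$. Put $t_k:=\sum_{j<k}b_j$ and $c_k:=\sum_{j<k}b_j/\nu_j$, so that $c_k\le t_k\le1/4$. At the point $((1-c_k)u^k,t_k)$ the first term of the maximum is strictly larger, and $\nabla\phi=(u^k/\nu_k,-1)$. By induction and homogeneity,
\[
x^k=(u^k,0),\qquad y^k=((1-c_k)u^k,t_k).
\]
Thus $\phi(y)=\lim t_k>0=\phi(x)$. However, $\|y^k-x^k\|^2=(c_k\nu_k)^2+t_k^2$ strictly \emph{increases} at every step, because
\[
c_{k+1}\nu_{k+1}-c_k\nu_k=b_k\nu_{k+1}/\nu_k-c_k(\nu_k-\nu_{k+1})\ge(8/9-1/4)b_k>0 .
\]
\end{example}

We now construct counterexamples for all objective functions not covered by (H1), respectively (H2). This requires two lemmas. The first aligns Hundal's sequence with a prescribed weakly null sequence.

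\begin{lem}\label{lem:embed}
Let $h\in\HH$, and let $e^j\wto0$ in $\HH$ with $\|e^j\|\to R>0$. Rescale $\{u^k\}$ so that $\|u^k\|\to R$. For each sequence $\{j_k\}\subset\N$, there is a linear isometry $J:\ell^2\to h^\perp$ such that
\[
\liminf_{k\to\infty}\ \inf_{j\ge j_k}\|Ju^k-e^j\|=0 .
\]
\end{lem}

\begin{proof}
The projections of a weakly null sequence onto a finite-dimensional subspace converge strongly to zero. Hence the Gram--Schmidt process, applied to sufficiently sparse subsequences, gives orthonormal sequences $\{a^i\}\subset\ell^2$ and $\{b^i\}\subset h^\perp$, and strictly increasing indices $k(i)$ and $j(i)$, such that
\[
\|u^{k(i)}-Ra^i\|\to0,\qquad\|e^{j(i)}-Rb^i\|\to0 .
\]
Choose strictly increasing even numbers $n(i)$ with $j(n(i))\ge j_{k(i)}$. Complete $\{a^i\}$ to an orthonormal basis of $\ell^2$. Let $J$ send $a^i$ to $b^{n(i)}$, and the at most countably many other basis vectors to distinct vectors $b^n$ with odd $n$. Then $\|Ju^{k(i)}-e^{j(n(i))}\|\to0$.
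\end{proof}

For $h\ne0$ and any linear isometry $J:\ell^2\to h^\perp$, we write
\begin{equation}\label{eq:S}
f^k:=Ju^k,\qquad z^k:=h+f^k,\qquad S:=P_{J(K_2)+\R h}\,P_{J(K_1)+\R h}.
\end{equation}
Then $S$ is positively homogeneous, $S0=0$ and $Sz^k=z^{k+1}$. The sequence $\{z^k\}$ converges to $h$ weakly but not strongly, so $z^{k+1}\ne z^k$ for all $k$. A firmly nonexpansive $P$ satisfies $\|Pu-Pz\|^2\le\|u-z\|^2-\|(u-Pu)-(z-Pz)\|^2$. Applying this to the two projections, we obtain
\begin{equation}\label{eq:av}
\|Su-Sz\|^2\le\|u-z\|^2-\tfrac12\|(u-Su)-(z-Sz)\|^2 .
\end{equation}

The second lemma gives two prescribed trajectories a common starting point. Producing an operator from a prescribed orbit by a nonexpansive extension is an idea of Genel and Lindenstrauss \cite{GL}. Put
\[
\Gamma(p,p'):=\|p\|^2-\|p'\|^2-\tfrac13\|p-p'\|^2 .
\]

\begin{lem}\label{lem:real}
Let $\phi$ be nonconstant and let $x^1\ne y^1$ be points of $\HH$. Let $G\subset\HH$ be bounded with $0\in G$, and let $T:G\to\HH$ satisfy $T0=0$ and
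\begin{equation}\label{eq:Gamma}
\Gamma(u-z,Tu-Tz)\ge0\qquad(u,z\in G).
\end{equation}
Then there are nonexpansive $U_1,U_2:\HH\to\HH$ without a common fixed point, a point $x^0$, and a perturbation step $w^0=x^0+\beta_0v^0$ of Algorithm \ref{alg:sup} with $\beta_0=2\|x^1-y^1\|$, such that
\[
\widetilde T:=Id+\tfrac34\big(\tfrac12U_1+\tfrac12U_2-Id\big)
\]
extends $T$ and satisfies $\widetilde Tx^0=x^1$ and $\widetilde Tw^0=y^1$.
\end{lem}

\begin{proof}
Put $U:=(4T-Id)/3$ on $G$. Since $\|(4p'-p)/3\|^2=\|p\|^2-\frac43\Gamma(p,p')$, the mapping $U$ is nonexpansive, and $U0=0$. Choose $M$ with $G\cup\{x^1,y^1\}\subset B[0,M]$. Then $U(G)\subset B[0,M]$.

A nonconstant convex function tends to $+\infty$ along some ray. Hence there is a non-minimizer $x^0$ with $\|x^0\|\ge5M+\beta_0$. A perturbation step from $x^0$ gives $\|w^0-x^0\|=\beta_0$ and $\|w^0\|\ge5M$. Define
\[
Ux^0:=(4x^1-x^0)/3,\qquad Uw^0:=(4y^1-w^0)/3 .
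\]
Then $\|Ux^0-Uw^0\|\le\frac23\beta_0+\frac13\beta_0=\|x^0-w^0\|$. For $p\in\{x^0,w^0\}$ and $u\in G$,
\[
\|Up-Uu\|\le(\|p\|+7M)/3\le\|p\|-M\le\|p-u\| .
\]
By Theorem \ref{thm:KV}, $U$ extends to a nonexpansive operator on $\HH$. For any $b\ne0$, the operators $U_1:=U+b$ and $U_2:=U-b$ have the required properties.
\end{proof}

Note that $\widetilde T$ is a GDSA operator with strings of length one, $\rho=0$, $\varepsilon=1/4$ and relaxation parameter $3/4$.

Call a run of an admissible method \emph{exceptional} if $\phi(y)>\phi(x)$ and $\|y^{k+1}-x^{k+1}\|\ge\|y^k-x^k\|$ for infinitely many $k$. This means that neither alternative of \cite[Theorem 3.2]{alt} holds. By Theorem \ref{thm:main}, a run with $x^k\to x$ is never exceptional. The next theorem settles the other two cases.

\begin{thm}\label{thm:exact}
Let $\phi:\HH\to\R$ be convex and continuous.
\begin{enumerate}
\item No admissible GDSA method has an exceptional run if and only if $\phi$ is weakly sequentially continuous.
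\item No admissible GDSA method has an exceptional run with $y^k\to y$ if and only if $\phi$ has compact subgradients at each non-minimizer.
\end{enumerate}
When either condition on $\phi$ fails, the corresponding exceptional run can be found in the inconsistent case. In (i), one can also take $T_k$ independent of $k$ and the total perturbation arbitrarily small.
\end{thm}

\begin{proof}
The ``if'' parts follow from Theorem \ref{thm:main}. For the converses, we translate a suitable non-minimizer to the origin. By convexity, there are then arbitrarily short vectors $h$ such that
\begin{equation}\label{eq:h}
t\mapsto\phi(th)\text{ is strictly decreasing on }[0,2].
\end{equation}

\medskip\noindent\textit{(i)} Suppose that $\phi$ is not weakly sequentially continuous. Then it is nonconstant, and we may assume that $0$ is a non-minimizer. Fix $\sigma_0>0$.

\textit{Step 1: regions where the perturbations point towards the origin.}
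By weak lower semicontinuity, there are $b\in\HH$, $p^j\wto0$ and $\delta>0$ with $\phi(b+p^j)\ge\phi(b)+\delta$ for all $j$. For $t\in(0,1)$, convexity gives
\[
t\,\phi(p^j/t)\ge\phi(b)+\delta-(1-t)\,\phi\big(b/(1-t)\big),
\]
and the right-hand side tends to $\delta$ as $t\to0$. Fix $t$ so small that $\phi(p^j/t)\ge\mu:=\phi(0)+1$ for all $j$, and put $e^j:=2p^j/t$. Choose $r>0$ with $\phi<\mu$ on $B[0,r]$. Then $\|e^j\|>2r$, and after passing to a subsequence, $\|e^j\|\to R>0$.

If $u\in B[e^j,r]$, then $\phi(u)\ge2\phi(e^j/2)-\phi(e^j-u)>\mu$. Thus each $s\in\partial\phi(u)$ is nonzero, and $\ip{s}{rs/\|s\|-u}<0$. In other words,
\begin{equation}\label{eq:inward}
\ip{s/\|s\|}{u}>r\qquad\text{for }u\in B[e^j,r]\text{ and }s\in\partial\phi(u).
\end{equation}
Take $h$ as in \eqref{eq:h} with $\|h\|\le r/3$. Take $J$ from Lemma \ref{lem:embed}, with $j_k=0$, and use the notation \eqref{eq:S}. The set
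\[
\mathcal K:=\{k\ge1\mid\|f^k-e^j\|\le r/3\text{ for some }j\}
\]
is infinite.

\textit{Step 2: the trajectories.}
Choose $\theta\in(0,1]$ with $2\theta\|z^1\|<\sigma_0/2$. By \eqref{eq:h}, we can choose $\eta\in(0,\sigma_0/2)$ such that $\eta\le\theta r/5$ and
\begin{equation}\label{eq:gap}
\phi>\phi((1+\theta)h)\quad\text{on }B[h,\eta].
\end{equation}
Set $y^1:=z^1$ and, for $k\ge1$,
\[
x^k:=(1+\theta)z^k,\qquad w^k:=y^k+\beta_kv^k,\qquad y^{k+1}:=Sw^k,
\]
where $v^k$ is any direction allowed at $y^k$ by Algorithm \ref{alg:sup}. Note that $x^{k+1}=Sx^k$. The step-sizes are defined recursively. Given $y^k$, put
\[
\gamma_k:=2\big(\|z^k\|^2-\|z^{k+1}\|^2\big)+4\eta\big(\|Sy^k-y^k\|+\|z^{k+1}-z^k\|\big).
\]
Let $i$ be the number of indices declared \emph{active} before $k$. If $k\in\mathcal K$ and $\gamma_k<\theta r\eta2^{-i-2}$, declare $k$ active and put $\beta_k:=\eta2^{-i-2}$. Otherwise put $\beta_k:=\eta2^{-k-1}$. Then $\sum_{k\ge1}\beta_k\le\eta$, and so $\|y^k-z^k\|\le\eta$ for all $k\ge1$.

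The sequence $\{\|z^k\|\}$ converges. So does $\{\|y^k\|\}$, since $\|y^{k+1}\|\le\|y^k\|+\beta_k$. As $\|Sy^k-y^{k+1}\|\le\beta_k$, the sequence $\{\|Sy^k\|\}$ has the same limit. Now \eqref{eq:av} with $z=0$ shows that $\gamma_k\to0$. Consequently, infinitely many indices are active.

\textit{Step 3: the distance increases at each active index $k$.}
For some $j$, we have $\|y^k-e^j\|\le\eta+\|h\|+r/3\le r$. By \eqref{eq:inward},
\[
\|y^{k+1}\|^2\le\|w^k\|^2\le\|y^k\|^2-2r\beta_k+\beta_k^2 .
\]
Also,
\[
\big|\|y^{k+1}-z^{k+1}\|^2-\|y^k-z^k\|^2\big|\le2\eta\big(\beta_k+\|Sy^k-y^k\|+\|z^{k+1}-z^k\|\big).
\]
We use these estimates in the identity
\[
\|y^l-x^l\|^2=(1+\theta)\|y^l-z^l\|^2+\theta(1+\theta)\|z^l\|^2-\theta\|y^l\|^2
\]
for $l=k$ and $l=k+1$. Since $\theta\le1$ and $\beta_k\le\eta\le\theta r/5$, we obtain
\[
\|y^{k+1}-x^{k+1}\|^2-\|y^k-x^k\|^2\ge(2\theta r-5\eta)\beta_k-\gamma_k\ge\theta r\beta_k-\gamma_k>0 .
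\]

\textit{Step 4: the run.}
Apply Lemma \ref{lem:real} with $T=S$ on a ball $G$, centered at $0$, which contains all $x^k$ and $w^k$, $k\ge1$. Condition \eqref{eq:Gamma} follows from \eqref{eq:av}. The method $T_k:=\widetilde T$ is admissible because $\widetilde T0=0$. With $y^0:=x^0$, our sequences form a run of it, with total perturbation at most $2\theta\|z^1\|+\eta<\sigma_0$. Its weak limits satisfy $x=(1+\theta)h$ and $y\in B[h,\eta]$. By \eqref{eq:gap} and Step 3, the run is exceptional.

\medskip\noindent\textit{(ii)} Suppose that $\phi$ does not have compact subgradients at the non-minimizer $0$. Let $L>0$ bound the norms of the subgradients near $0$. After passing to a subsequence, we have $p^j\to0$ and $s^j\in\partial\phi(p^j)$ with $s^j\wto\bar s$, $s^j\ne\bar s$ and $\|s^j-\bar s\|\to\delta>0$. The unit vectors $e^j:=(s^j-\bar s)/\|s^j-\bar s\|$ satisfy $e^j\wto0$ and $\ip{s^j}{e^j}\to\delta$. Take $h$ as in \eqref{eq:h} with $\|h\|\le\delta/(4L)$, and rescale so that $\|u^k\|\to1$.

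\textit{Step 1: a rapidly convergent sequence.}
For the moment, let $J$ in \eqref{eq:S} be arbitrary, and put $g^k:=f^k-h$. For $c>0$,
\[
\Gamma(z^l-cg^k,z^{l+1})=\Gamma(z^l,z^{l+1})+c\,\ip{\tfrac23(z^l-z^{l+1})-2z^l}{g^k}+\tfrac23c^2\|g^k\|^2 .
\]
By \eqref{eq:av}, $\Gamma(z^l,z^{l+1})\ge\frac16\|z^l-z^{l+1}\|^2>0$. For fixed $k$, the coefficient of $c$ tends to $2\|h\|^2$ as $l\to\infty$. Hence there is $l_0$ such that the expression is at least $c\|h\|^2$ for all $l\ge l_0$ and $c>0$. For the finitely many other $l$, it is positive when $c$ is small. Therefore its infimum over $l$ is positive for every sufficiently small $c>0$.

Put $\tau_0:=1$. For $k=1,2,\dots$, choose $c_k>0$ so small that $\zeta^k:=c_kg^k$ satisfies
\[
\|\zeta^k\|\le\tau_{k-1}/2,\qquad\inf_l\Gamma(z^l-\zeta^k,z^{l+1})>0 .
\]
Also $\Gamma(\zeta^k,0)=\frac23\|\zeta^k\|^2>0$. Since $\Gamma$ is Lipschitz on bounded sets, we can then choose $\tau_k\in(0,\tau_{k-1}/2]$ such that
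\begin{equation}\label{eq:slack}
\Gamma(z^l-\zeta^k+p,\,z^{l+1}+p')\ge0\quad\text{and}\quad\Gamma(\zeta^k+p,\,p')\ge0
\end{equation}
for all $l$ and all $p,p'\in B[0,2\tau_k]$.

These choices depend only on the inner products among $h$ and the $f^k$. The same $c_k$ and $\tau_k$ therefore work for every $J$. Choose $j_k\ge k$ such that $\|p^j\|\le c_k/k$ for all $j\ge j_k$, and only now fix $J$ by Lemma \ref{lem:embed}.

\textit{Step 2: the run.}
For $k\ge1$, put $x^{2k-1}=x^{2k}:=z^k$, $\beta_{2k-1}=\beta_{2k}:=\tau_k/2$ and
\[
y^{2k-1}:=\zeta^k,\qquad y^{2k}:=\zeta^k+\beta_{2k-1}v^{2k-1},\qquad w^{2k}:=y^{2k}+\beta_{2k}v^{2k},
\]
with directions allowed by Algorithm \ref{alg:sup}. The step-sizes are summable, and $\|w^{2k}-\zeta^k\|\le\tau_k$. For $l>k$, we have $\|\zeta^l\|\le\tau_k/2$ and $\|w^{2l}\|\le\tau_k$. Define
\[
T0:=0,\qquad Tz^k:=z^{k+1},\qquad Tw^{2k}:=\zeta^{k+1}\qquad(k\ge1).
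\]
Condition \eqref{eq:Gamma} holds among $0$ and the $z^l$ by \eqref{eq:av}. It holds for the pairs $(z^l,w^{2k})$ by the first inequality in \eqref{eq:slack}. It holds for the pairs $(w^{2k},0)$ and $(w^{2k},w^{2l})$, $l>k$, by the second. Since $\Gamma(0,p')\ge0$ forces $p'=0$, the mapping $T$ is well defined.

Apply Lemma \ref{lem:real} and add the input operator $U_3:=Id$. Put $T_k:=\widetilde T$ for even $k$ and $T_k:=Id$ for odd $k$. This method is admissible, and with $y^0:=x^0$ our sequences form a run of it. We have $y^k\to0$, $x^k\wto h$ and $\phi(0)>\phi(h)$.

\textit{Step 3: the distance increases infinitely often.}
Let $k$ be large, $j\ge j_k$ and $s\in\partial\phi(\zeta^k)$. Monotonicity gives $\ip{s-s^j}{\zeta^k-p^j}\ge0$. Dividing by $c_k$, we get $\ip{s}{f^k}\ge\ip{s^j}{f^k}-2L\|h\|-2L/k$. Hence
\[
\ip{s}{z^k-\zeta^k}\ge\ip{s^j}{e^j}-L\|f^k-e^j\|-3L\|h\|-2L/k-L\|\zeta^k\| .
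\]
Along the pairs $(k,j)$ supplied by Lemma \ref{lem:embed}, the right-hand side tends to $\delta-3L\|h\|>0$. Thus $\ip{v^{2k-1}}{y^{2k-1}-x^{2k-1}}>0$ for infinitely many $k$. For these $k$, we have $\|y^{2k}-x^{2k}\|>\|y^{2k-1}-x^{2k-1}\|$, so the run is exceptional.
\end{proof}

\section{Necessary and sufficient conditions for the guarantee question}\label{sec:guar}

We now determine when the outcome $\phi(y)>\phi(x)$ can be excluded in advance. All methods in this section are admissible, and strong convergence is not assumed. The set $C$ is closed and convex. A \emph{tail} of a method is a method of the form $\{T_{k+j}\}_{j\in\N}$. It is admissible and has the same set $C$.

\begin{defn}
A method has the \emph{nearest point property} if $P_CT_k=P_C$ for all $k\in\N$.
\end{defn}

The following lemma uses standard arguments on projections of Fej\'er monotone sequences; compare \cite[Chapter 5]{BC}.

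\begin{lem}\label{lem:npp}
\begin{enumerate}
\item If $C$ is an affine subspace, in particular if all input operators are affine, then the method has the nearest point property.
\item If the method has the nearest point property, then each run satisfies $x=P_Cy^0$, $P_Cy^{k+1}=P_Cw^k$ and $P_Cy^k\to y$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $p\in C$ and $e\in C-p$. The inequality $\|T_ku-p-te\|^2\le\|u-p-te\|^2$ holds for all $t\in\R$. This forces $\ip{T_ku-u}{e}=0$, so $P_CT_ku=P_Cu$.

(ii) Put $p^k:=P_Cy^k$. Then $p^{k+1}=P_Cw^k$, so $\|p^{k+1}-p^k\|\le\beta_k$ and $p^k$ converges strongly to some $p$. Since $y\in C$, we have $\ip{y^k-p^k}{y-p^k}\le0$. In the limit, $\|y-p\|^2\le0$. The same argument, applied to the constant sequence $\{P_Cx^k\}$, gives $x=P_Cx^0$.
\end{proof}

We first characterize the methods. The limit maps used in the proof correspond to the column limits of the superiorization matrix of Censor and Levy \cite[Section 3.1]{CL}.

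\begin{thm}\label{thm:ops}
For an admissible GDSA method, exactly one of the following is true:
\begin{enumerate}
\item The method has the nearest point property. For each $\phi=\ip{c}{\cdot}$ with $c\ne0$, each run of each tail satisfies
\[
\phi(y)\le\phi(x)-\sigma^{-1}\|c\|\,\|y-x\|^2 .
\]
\item There are a tail and a linear $\phi$ which admit runs with $\phi(y)>\phi(x)$ and arbitrarily small total perturbation.
\end{enumerate}
\end{thm}

\begin{proof}
The two statements exclude each other. Assume the nearest point property, which the tails inherit. All directions equal $v:=-c/\|c\|$, so $p^k:=P_Cy^k$ satisfies $p^{k+1}=P_C(y^k+\beta_kv)$. Firm nonexpansivity gives $\beta_k\ip{v}{p^{k+1}-p^k}\ge\|p^{k+1}-p^k\|^2$. By Lemma \ref{lem:npp}(ii) and the Cauchy--Schwarz inequality,
\[
\ip{v}{y-x}\ge\sum_k\beta_k^{-1}\|p^{k+1}-p^k\|^2\ge\sigma^{-1}\|y-x\|^2 .
\]
This proves (i).

Now assume that the property fails. Let $Q_ku$ be the weak limit of the unperturbed sequence of the $k$-th tail started at $u$. Then $Q_k=Q_{k+1}T_k$, so some $Q:=Q_k$ differs from $P_C$. Choose $u$ with $Qu\ne P_Cu$. Since $Qu\in C$, there is $z'\in C$ with $\ip{u-Qu}{z'-Qu}>0$. For small $t>0$, the point $z:=Qu+t(z'-Qu)\in C$ satisfies $\ip{u-z}{z-Qu}>0$. Put $c:=(u-z)/\|u-z\|$ and $\phi:=\ip{c}{\cdot}$. Since $Qz=z$, we have $\phi(Qz)>\phi(Qu)$.

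Divide $[u,z]$ into equal parts of arbitrarily small length $\beta_0$. Two consecutive nodes $u'$ and $u'-\beta_0c$ satisfy $\phi(Q(u'-\beta_0c))>\phi(Qu')$. Run the tail from $u'$ with first step-size $\beta_0$. Then $x=Qu'$. By nonexpansivity and weak lower semicontinuity of the norm,
\[
\|y-Q(u'-\beta_0c)\|\le\sum_{j\ge1}\beta_j .
\]
If this sum is small enough, then $\phi(y)>\phi(x)$.
\end{proof}

Next we characterize the objective functions. For nonlinear $\phi$, a long step may itself increase $\phi$. We therefore consider \emph{descent runs}, in which $\phi$ is strictly decreasing along the segment from $y^{k,n-1}$ to $y^{k,n}$ whenever $v^{k,n}\ne0$. Such steps are always available. Indeed, if $s$ is the subgradient of least norm at a non-minimizer, then the directional derivative along $-s$ is $-\|s\|^2<0$, and all sufficiently short steps in this direction qualify.

\begin{thm}\label{thm:obj}
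If $\dim\HH\ge3$, the following conditions are equivalent:
\begin{enumerate}
\item $\phi(y)\le\phi(x)$ for each descent run of each method with the nearest point property.
\item $\phi(y)\le\phi(x)$ for each descent run of each method $T_k\equiv P_\Lambda$, where $\Lambda$ is a line.
\item $\phi=g(\ip{c}{\cdot})$ for some $c\in\HH$, or $\phi=g(\|\cdot-a\|)$ for some $a\in\HH$, where $g$ is nondecreasing.
\end{enumerate}
The implication from (iii) to (i) holds in every dimension.
\end{thm}

\begin{proof}
\textit{(iii)$\Rightarrow$(i).} By Lemma \ref{lem:npp}(ii), it suffices to show that $\phi(P_Cu')\le\phi(P_Cu)$ for each descent step $u'=u-\beta s/\|s\|$, where $s\in\partial\phi(u)$. Note that $\ip{s}{z-u}\le0$ whenever $\phi(z)\le\phi(u)$.

In the first case of (iii), this makes $s$ a positive multiple of $c$. Monotonicity of $P_C$ then gives $\ip{c}{P_Cu'}\le\ip{c}{P_Cu}$.

In the second case, $u\ne a$ and $s$ is a positive multiple of $u-a$. A descent step cannot pass the minimizer $a$, so $u'=(1-t)u+ta$ with $t\in(0,1]$. The point $P_Cu'$ minimizes $(1-t)\|\cdot-u\|^2+t\|\cdot-a\|^2$ over $C$, while $P_Cu$ minimizes the first term. Hence $\|P_Cu'-a\|\le\|P_Cu-a\|$.

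\textit{(i)$\Rightarrow$(ii).} This follows from Lemma \ref{lem:npp}(i).

\textit{(ii)$\Rightarrow$(iii).} We may assume that $\phi$ is nonconstant. Let $D$ be the dense set of points where $\phi$ is Fr\'echet differentiable, and let $D_0:=\{u\in D\mid\nabla\phi(u)\ne0\}$. The set $D_0$ is dense in the nonempty open set of non-minimizers. We claim that
\begin{equation}\label{eq:star}
\ip{\nabla\phi(u)}{e}\,\ip{\nabla\phi(z)}{e}\ge0\qquad\text{for }u,z\in D_0\text{ and }e\perp u-z .
\end{equation}
Suppose that this fails for a unit vector $e$. Take $\Lambda:=z+\R e$ and $x^0=y^0:=u$. Then $x=z$, and a short descent step gives
\[
y^1=z-\beta_0\|\nabla\phi(u)\|^{-1}\ip{\nabla\phi(u)}{e}\,e .
\]
Thus $\phi(y^1)\ge\phi(z)+\ip{\nabla\phi(z)}{y^1-z}>\phi(x)$. Continue with descent steps. Since $\|y-y^1\|\le\sum_{k\ge1}\beta_k$, sufficiently short steps give $\phi(y)>\phi(x)$. This contradicts (ii) and proves \eqref{eq:star}.

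By \eqref{eq:star}, the vectors $\nabla\phi(u)$, $\nabla\phi(z)$ and $u-z$ are linearly dependent; otherwise their inner products with $e$ could be prescribed to be $1$, $-1$ and $0$. Hence the two-dimensional subspaces
\[
W(u):=\mathrm{span}\{(u,1),(\nabla\phi(u),0)\}\subset\HH\times\R,\qquad u\in D_0,
\]
have pairwise nonzero intersections. They do not all lie in one three-dimensional subspace, since then $D_0$ would lie in an affine plane, which is impossible when $\dim\HH\ge3$.

We now use the classical argument that pairwise intersecting projective lines are coplanar or concurrent. Choose distinct members $W_1$ and $W_2$, put $Z:=W_1\cap W_2$ and $V:=W_1+W_2$, and choose a member $W_3\not\subset V$. A member not containing $Z$ meets $W_1$ and $W_2$ in distinct one-dimensional subspaces, so it lies in $V$. Therefore $W_3\cap V=Z$. A member not containing $Z$ would then meet $W_3$ only in $0$, which is impossible. So all members contain $Z$, which is spanned by a vector $(c,0)$ or $(a,1)$.

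Suppose that $Z$ is spanned by $(c,0)$. Then $\nabla\phi(u)\in\R c$ on $D$. For $e\perp c$, we get $\phi(u+e)\ge\phi(u)$ on $D$, and by continuity on $\HH$. Applying this also to $-e$ gives equality, so $\phi=g(\ip{c}{\cdot})$. Suppose that the gradients at $u,z\in D_0$ had opposite directions. After shifting $z$ orthogonally to $c$, we could assume that $u-z\notin\R c$. Some $e\perp u-z$ would then have $\ip{c}{e}\ne0$, contradicting \eqref{eq:star}. Thus, after changing the sign of $c$ if necessary, all gradients are nonnegative multiples of $c$. For $t\ge0$, it follows that $\phi(u+tc)\ge\phi(u)$ on $D$, and hence on $\HH$. So $g$ is nondecreasing.

Suppose that $Z$ is spanned by $(a,1)$. Then $\nabla\phi(u)\in\R(u-a)$ for $u\in D\setminus\{a\}$, and therefore
\begin{equation}\label{eq:tangent}
\phi(u+e)\ge\phi(u)\qquad\text{for }e\perp u-a .
\end{equation}
This extends to all $u\ne a$: approximate $u$ by points $u'\in D$ and project $e$ onto $(u'-a)^\perp$. Let $u$ and $z$ lie on a sphere centered at $a$, at an angle $\vartheta$, and let $N\ge3$. In a plane containing $a$, $u$ and $z$, make $N$ steps from $u$ towards $z$, each orthogonal to the current radius and turning it by $\vartheta/N$. By \eqref{eq:tangent},
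\[
\phi\big(a+(\cos(\vartheta/N))^{-N}(z-a)\big)\ge\phi(u).
\]
Letting $N\to\infty$ gives $\phi(z)\ge\phi(u)$, and equality follows by symmetry. Hence $\phi=g(\|\cdot-a\|)$. The function $t\mapsto g(|t|)$ is even and convex, so $g$ is nondecreasing.
\end{proof}

\begin{example}[Linear equations]
Let the input operators be projections onto hyperplanes, which need not have a common point. Admissible methods of this kind include those of Kaczmarz and Cimmino. By Lemma \ref{lem:npp}(i) and Theorem \ref{thm:ops}, superiorization with a nonzero linear objective function either leaves the limit unchanged or strictly improves it, for all starting points and step-sizes. The example of two parallel lines with a linear objective function in \cite[Section 3]{alt} is a special case. By Theorem \ref{thm:obj}, the guarantee also holds for every descent run with $\phi=\|\cdot-a\|^2$.

On the other hand, let $\phi$ be the $\ell^1$-norm on $\R^n$, $n\ge3$, or a positive definite quadratic form which is not a multiple of $\|\cdot\|^2$. Then condition (iii) of Theorem \ref{thm:obj} fails. Hence some descent run loses to the unperturbed algorithm, even though the feasible set is a line and each iteration projects onto it exactly.
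\end{example}

\begin{thebibliography}{99}
\bibitem{ACGT} F.J. Arag\'on-Artacho, Y. Censor, A. Gibali and D. Torregrosa-Bel\'en, The superiorization method with restarted perturbations for split minimization problems with an application to radiotherapy treatment planning, \emph{Applied Mathematics and Computation} 440 (2023), 127627.

\bibitem{GDSA} K. Barshad and Y. Censor, General perturbation resilient dynamic string-averaging for inconsistent problems with superiorization, \emph{Journal of Optimization Theory and Applications} 207 (2025).

\bibitem{GMSA} K. Barshad and Y. Censor, Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators, arXiv:2603.14270 (2026).

\bibitem{alt} K. Barshad and Y. Censor, A new theorem of alternatives leading to sufficient conditions for the superiorization guarantee question of Dynamic String-Averaging in the inconsistent case, arXiv:2607.26489 (2026).

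\bibitem{neg} K. Barshad, Y. Censor, W. Moursi, T. Weames and H. Wolkowicz, A necessary condition for the guarantee of the superiorization method, arXiv:2502.03867 (2025).

\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BMR} H.H. Bauschke, E. Matou\v{s}kov\'a and S. Reich, Projection and proximal point methods: convergence results and counterexamples, \emph{Nonlinear Analysis} 56 (2004), 715--738.

\bibitem{CL} Y. Censor and E. Levy, An analysis of the superiorization method via the principle of concentration of measure, \emph{Applied Mathematics and Optimization} 83 (2021), 2273--2301.

\bibitem{CZ} Y. Censor and A.J. Zaslavski, Strict Fej\'er monotonicity by superiorization of feasibility-seeking projection methods, \emph{Journal of Optimization Theory and Applications} 165 (2015), 172--187.

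\bibitem{GL} A. Genel and J. Lindenstrauss, An example concerning fixed points, \emph{Israel Journal of Mathematics} 22 (1975), 81--86.

\bibitem{Hundal} H.S. Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Analysis} 57 (2004), 35--61.

\bibitem{Phelps} R.R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Lecture Notes in Mathematics 1364, Springer, 1993.

\bibitem{Val} F.A. Valentine, A Lipschitz condition preserving extension for a vector function, \emph{American Journal of Mathematics} 67 (1945), 83--93.
\end{thebibliography}

\end{document}
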